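# Nearly Competition Monotone Markets Can Be Far from Submodular

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chakrabarty, Devanur and Vazirani proved that a competition monotone uniform utility allocation (UUA) market has a submodular valuation. We ask how much of this survives if a rise in one agent's money may raise another agent's utility by a factor $1+\epsilon$. For $2/n\le\epsilon\le1$ we construct such a UUA market, on $n$ agents, whose valuation is a factor $\Omega(\sqrt{\epsilon n/\log(\epsilon n)})$ away from every polymatroid function. For constant $\epsilon$ this is within $O(\sqrt{\log n})$ of the largest distance that any market has. Conversely, the distance of such UUA markets tends to 1 when $\epsilon n^2\to0$.

For general Eisenberg-Gale markets, no positive $\epsilon$ is small enough. For infinitely many $q$ and every $\epsilon>0$, we construct a Fisher market with $q$ goods, quasi-polynomially many agents and piecewise linear utilities at distance $\Omega(q/\log^3q)$. In it, even a rise in the moneys of all other agents helps an agent by at most a factor $1+\epsilon$. The distance of such a Fisher market never exceeds $q$. The same lower bound holds for Cobb-Douglas markets, which are exactly competition monotone but not polyhedral.

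## 1 Introduction

An Eisenberg-Gale (EG) market is given by a polytope of feasible utility vectors. When the agents bring moneys $m_1,\dots,m_n$, the equilibrium is the feasible vector that maximizes $\sum_im_i\log u_i$. Jain and Vazirani [JV10] introduced this class, which includes the linear Fisher market [EG59] and Kelly's model of congestion control [Kel97]. They call a market *competition monotone* if no agent ever gains from a rise in the money of another.

This property is closely tied to submodularity. A UUA market is defined by a bound $v(S)$ on the total utility of each set $S$ of agents. It is a submodular utility allocation (SUA) market if $v$ is a polymatroid function. SUA markets are competition monotone [JV10], and Chakrabarty, Devanur and Vazirani [CDV06, CD09] proved that no other UUA markets are. Related characterizations hold for bargaining games [CGV+14].

The same two properties have since become important in online scheduling. Im, Kulkarni and Munagala [IKM18] obtained flow time guarantees for monotone rate regions. Jäger, Lindermayr and Zondervan [JLZ26a, JLZ26b] obtained stronger guarantees for *support submodular* regions, in which the largest weighted utility of a set of agents is a submodular function of the set, for all nonnegative weights.

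The characterization of [CDV06] requires monotonicity to hold exactly. In this paper we ask whether it can be strengthened to say that a nearly monotone market is close to a submodular one. The *distance* of a market is the least factor within which its valuation can be approximated by a polymatroid function. We show that nearly monotone markets can have almost the largest distance possible. Our examples cannot be approximated any better by a competition monotone EG market or by a support submodular region.

### 1.1 UUA markets

Suppose that a rise in one agent's money can multiply the utility of another by at most $1+\epsilon$. For UUA markets on $n$ agents we prove the following.

- The distance can be $\Omega(\sqrt{\epsilon n/\log(\epsilon n)})$ for $2/n\le\epsilon\le1$. In particular, it is unbounded once $\epsilon n\to\infty$.
- Enlarging a set can multiply the marginal value of an agent by at most $(1+\epsilon)^{n-2}$, and this factor is attained.
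- The distance is at most $1+2\epsilon n^2$ if $\epsilon n^2\le1$.

Without any monotonicity assumption, the worst distance is known to be $\Theta(\sqrt n)$ [GHIM09, BDF+12]. The standard example splits the agents into $\sqrt n$ equal blocks $A_k$ and takes $v(S)=\max_k|S\cap A_k|$. This market is very far from monotone. All members of a block receive the same utility, so one rich agent can raise the utility of her whole block by an unbounded factor.

Our construction keeps the blocks. Each block buys a common level of utility, and each factor of $1+\epsilon$ in this level adds one unit to its marginal cost. An agent can also buy utility privately at unit cost, so she never pays for more than one unit of the marginal cost. Hence she can raise the level by at most a factor $1+\epsilon$.

The stability of the submodular inequalities themselves was studied by Chierichetti, Dasgupta and Kumar [CDK20], with additive errors. Our hypothesis is of a different kind, since it constrains the equilibria for all vectors of moneys.

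### 1.2 General Eisenberg-Gale markets

The valuation of an exactly monotone EG market is still submodular (Proposition 2.1). However, this fact has no approximate version at all. We construct Fisher markets in which monotonicity fails by an arbitrarily small factor, even when many agents become richer at once, and whose distance is $\Omega(q/\log^3q)$. Here $q$ is the number of goods, and neither it nor the number of agents depends on $\epsilon$. A market with a single good already gives a factor $q$ approximation. Thus all monotone EG markets together improve on this trivial approximation by at most a polylogarithmic factor. Other parameters give distance $\Omega(n^{1/6})$.

The markets are polyhedral versions of Cobb-Douglas markets, and the bounds hold for the latter as well. The closest earlier result that we know is in [JLZ26a], where it is shown that a monotone region arising from concave utilities need not be support submodular. We show that such a region can be almost a factor $q$ away from every support submodular one.

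The lower bound uses a cheap set of agents, given which each member of an expensive set has a small marginal value. This idea, with its averaging over symmetries, is adapted from the cost sharing lower bounds of Immorlica, Mahdian and Mirrokni [IMM08]. We obtain a nearly linear bound by letting each agent need many goods and applying a tail estimate.

## 2 Definitions and Results

We identify an EG market on the agents $[n]$ with its polytope $\mathcal P\subseteq\mathbf R^n_+$ of feasible utilities. This polytope is down-closed and contains a strictly positive vector. For moneys $m>0$, the equilibrium $u(m)$ is the unique maximizer of $\sum_im_i\log u_i$ over $\mathcal P$. It is a maximal point of $\mathcal P$, and it does not change when $m$ is scaled. For a strictly positive $u\in\mathcal P$, the first order condition reads

$$u=u(m)\iff \sum_i\frac{m_i}{u_i}\,y_i\le\sum_im_i\quad\text{for all }y\in\mathcal P.\tag{1}$$

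We write $u(S)=\sum_{i\in S}u_i$, $S+j=S\cup\{j\}$ and $x^+=\max(x,0)$. The indicator vector of $S$ is $\chi_S$. The *valuation* of the market is $v(S)=\max_{u\in\mathcal P}u(S)$, and $v(j\mid S)=v(S+j)-v(S)$. A *polymatroid function* is a nondecreasing submodular function that vanishes on $\emptyset$.

**Definition 2.1** ([JV10]) *A market is a UUA market if $\mathcal P=\{u\ge0:u(S)\le v(S)\text{ for all }S\}$. It is an SUA market if, in addition, $v$ is submodular.*

Any market defined by upper bounds on sums $u(S)$ is a UUA market. Its valuation may be smaller than the defining bounds.

**Definition 2.2** *Let $\theta\ge1$. A market is $\theta$-monotone if $u_j(m')\le\theta u_j(m)$ whenever $m'$ is obtained from $m$ by raising the money of one agent $i\ne j$. It is strongly $\theta$-monotone if this inequality holds whenever $m'\ge m$ and $m'_j=m_j$.*

For $\theta=1$, both notions are competition monotonicity.

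**Definition 2.3** *The distance $\operatorname{dist}(\mathcal P)$ is the least $\rho$ for which some polymatroid function $g$ satisfies $g\le v\le\rho g$.*

**Proposition 2.1** *The valuation of a competition monotone EG market is submodular.*

This is proved in Section 6, and is used only to interpret the distance. If $\mathcal Q\subseteq\mathcal P\subseteq\rho\mathcal Q$, where $\mathcal Q$ is a competition monotone EG market or a support submodular region, then $\rho\ge\operatorname{dist}(\mathcal P)$. When $\mathcal P$ is a UUA market, an SUA market $\mathcal Q$ attains equality.

**Theorem 2.2** *For all $n$ and $\epsilon$ with $2/n\le\epsilon\le1$, there is a $(1+\epsilon)$-monotone UUA market on $n$ agents with*
$$\operatorname{dist}(\mathcal P)\ge\frac1{12}\sqrt{\frac{\epsilon n}{\log_2(\epsilon n)}}.$$

Theorem 2.2 is proved in Section 3.

**Theorem 2.3** *Let $n\ge2$, $\epsilon\ge0$ and $\theta=1+\epsilon$.*

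*(a) In a $\theta$-monotone UUA market on $n$ agents, $v(j\mid S)\le\theta^{n-2}v(j\mid T)$ for all $T\subseteq S$ and $j\notin S$. If the market is strongly $\theta$-monotone, then $v(j\mid S)\le\theta\,v(j\mid T)$.*

*(b) For every $\theta>1$, the factor $\theta^{n-2}$ in (a) is best possible.*

*(c) If $\epsilon n^2\le1$, every $\theta$-monotone UUA market on $n$ agents has distance at most $1+2\epsilon n^2$.*

Theorem 2.3 is proved in Section 4. Its case $\epsilon=0$ is the theorem of [CDV06]. The conclusion of (a) is the relaxation of submodularity introduced in [LLN06].

### 2.1 Fisher Markets

Our Fisher markets have $q$ divisible goods, each in unit supply. Every agent has a finite nonempty set of *recipes*. A recipe is a nonzero bundle of goods that yields one unit of utility, and recipes may be bought in arbitrary nonnegative amounts. The utilities are thus piecewise linear, concave and homogeneous, and the market is an EG market.

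By the KKT conditions, the equilibrium is supported by prices $p\ge0$ such that

- every agent spends all her money, and buys only cheapest recipes;
- every good of positive price is sold out.

If $c_j(p)$ is the price of a cheapest recipe of $j$, then $m_j=c_j(p)u_j$.

**Theorem 2.4** *There are infinite sets of integers $I_1,I_2$ such that the following hold for every $\epsilon>0$.*

*(a) For each $q\in I_1$, there is a strongly $(1+\epsilon)$-monotone Fisher market with $q$ goods, $2^{O(\log^3q)}$ agents and distance at least $q/(120\log_2^3q)$.*

*(b) For each $n\in I_2$, there is a strongly $(1+\epsilon)$-monotone Fisher market with $n$ agents and distance at least $n^{1/6}/8$.*

Definitions 2.2 and 2.3 also make sense when the feasible utilities form a compact convex set other than a polytope.

**Corollary 2.5** *The bounds of Theorem 2.4 also hold, with the same numbers of goods and agents, for Fisher markets with Cobb-Douglas utilities. These markets are exactly competition monotone.*

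Theorem 2.4 and Corollary 2.5 are proved in Section 5.

### 2.2 Upper Bounds on the Distance

We recall two known bounds, against which Theorems 2.2 and 2.4 should be compared.

First, *every market has distance at most $\sqrt n$* [GHIM09, BDF+12]. Reflecting $\mathcal P$ in the coordinate hyperplanes gives a symmetric convex body. By John's theorem, this body lies between $E$ and $\sqrt nE$, where $E$ is its largest inscribed ellipsoid. Since $E$ is unique, it is axis-parallel, say with semi-axes $a_i$. Take $g(S)=(\sum_{i\in S}a_i^2)^{1/2}$.

Second, *a Fisher market with $q$ goods and homogeneous utilities has distance at most $q$* (compare [JLZ26b]). An agent $i$ who receives the bundle $w^i$ has utility at most $v(\{i\})\|w^i\|_\infty$. Hence $\sum_iu_i/v(\{i\})\le q$ for all feasible $u$. Take $g(S)=\max_{i\in S}v(\{i\})$.

### 2.3 Submarkets

For a nonempty set $A$ of agents, let $\mathcal P_A$ consist of the points of $\mathcal P$ supported in $A$. We regard it as a market on $A$, and write $u^A(m)$ for its equilibrium.

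**Lemma 2.6** *If positive vectors $m^t$ converge to a vector $m$ with support $A\neq\emptyset$, then $u_i(m^t)\to u_i^A(m)$ for all $i\in A$. Consequently, if $\mathcal P$ is (strongly) $\theta$-monotone, then so is $\mathcal P_A$.*

**Proof:** By (1), every $y\in\mathcal P_A$ satisfies $\sum_{i\in A}m_i^ty_i/u_i(m^t)\le\sum_im_i^t$. Taking $y$ positive on $A$ shows that $u_i(m^t)$ stays bounded away from zero for $i\in A$. So every limit point of $u(m^t)$, restricted to $A$, satisfies (1) for $\mathcal P_A$ and $m$. For the second statement, give the agents outside $A$ money $\delta$ and let $\delta\to0$. ∎

## 3 A nearly monotone UUA market with large distance

Fix $\theta>1$, a number $C>0$, and a partition of the agents into *blocks* $A_1,\dots,A_K$. Let $\phi(c)=\sum_{t=0}^{c-1}\theta^t$, with $\phi(0)=0$. The *block market* is the UUA market

$$\mathcal P=\Big\{u\ge0:\ u(S)\le C+\sum_{k=1}^K\phi(|S\cap A_k|)\ \text{ for all }S\Big\}.\tag{2}$$

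We first show that every block market is $\theta$-monotone, and then choose the parameters.

### 3.1 Equilibria of Block Markets

For a nonnegative vector $w$ indexed by a block $A$, define the convex function
$$G(w)=\max_{S\subseteq A}\big(w(S)-\phi(|S|)\big).$$
Let $u^k$ be the restriction of $u$ to $A_k$. Then $\mathcal P=\{u\ge0:\sum_kG(u^k)\le C\}$. Define also
$$\psi(\ell)=\sum_{t\ge0}(\ell-\theta^t)^+,$$
where $t$ ranges over the integers. We think of $\psi(\ell)$ as the cost of giving a whole block the level $\ell$.

**Lemma 3.1** $G(w)=\min_{\ell>0}\big(\psi(\ell)+\sum_i(w_i-\ell)^+\big)$.

**Proof:** For every $\ell$ and every set $S$ of size $c$,
$$w(S)-\phi(c)=\sum_{i\in S}(w_i-\ell)+\sum_{t=0}^{c-1}(\ell-\theta^t)\le\sum_i(w_i-\ell)^++\psi(\ell).$$
We find $S$ and $\ell$ for which equality holds. Order the block so that $w_1\ge w_2\ge\cdots$. The indices $i$ with $w_i>\theta^{i-1}$ form a prefix $S=\{1,\dots,c\}$. If $c=0$, take $\ell=1$, and both sides vanish. Otherwise take $\ell=\min(w_c,\theta^c)$. Then $\theta^{c-1}\le\ell\le\theta^c$, while $w_i\ge\ell$ for $i\le c$ and $w_i\le\ell$ for $i>c$. This gives equality. ∎

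The right derivative of $\psi$ is $N(\ell)=|\{t\ge0:\theta^t\le\ell\}|$. For a positive vector $b$ indexed by a block, put
$$f_b(\ell)=\sum_i\min(1,b_i/\ell),\qquad \ell(b)=\min\{\ell>0:f_b(\ell)\le N(\ell)\}.$$
The function $f_b-N$ is nonincreasing and right-continuous. It is positive on $(0,1)$ and negative for large $\ell$. So the minimum exists, and $\ell(b)\ge1$.

**Lemma 3.2** *The unique maximizer of $\sum_ib_i\log w_i-G(w)$ over $w>0$ is given by $w_i=\max(b_i,\ell(b))$.*

**Proof:** Uniqueness follows from strict concavity. By Lemma 3.1, we may maximize
$$\sum_i\big(b_i\log w_i-(w_i-\ell)^+\big)-\psi(\ell)$$
jointly over $w$ and $\ell$. For fixed $\ell$, the best choice is $w_i=\max(b_i,\ell)$. The $i$th term is then $b_i\log b_i-b_i+\ell$ for $\ell\le b_i$, and $b_i\log\ell$ for $\ell\ge b_i$. The resulting function of $\ell$ is concave with right derivative $f_b-N$, so it is maximized at $\ell(b)$. ∎

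**Lemma 3.3** *If $b\le b'$, then $\ell(b)\le\ell(b')$. If $b'_i\le b_i$ for all but at most one $i$, then $\ell(b')\le\theta\,\ell(b)$.*

**Proof:** The first claim holds because $f_b\le f_{b'}$. For the second, let $\ell=\ell(b)\ge1$. Each term of $f_{b'}$ is at most 1, so
$$f_{b'}(\theta\ell)\le f_{b'}(\ell)\le f_b(\ell)+1\le N(\ell)+1=N(\theta\ell).\qquad∎$$

**Lemma 3.4** *Every block market is $\theta$-monotone.*

**Proof:** The all-ones vector has $\sum_kG(u^k)=0<C$, so Slater's condition holds. Hence $u=u(m)$ maximizes $\sum_im_i\log u_i-\lambda\sum_kG(u^k)$ over all positive vectors, for some $\lambda\ge0$. We have $\lambda>0$, since otherwise this function is unbounded. Put $b=m/\lambda$. By Lemma 3.2,
$$u_j=\max(b_j,\ell(b^k))\qquad\text{for }j\in A_k.$$

Let $m'$ be obtained by raising $m_i$, and define $u',\lambda',b'$ in the same way. If $\lambda'\le\lambda$, then $b'\ge b$, and Lemma 3.3 gives $u'\ge u$. Since $u$ is maximal, $u'=u$. If $\lambda'>\lambda$, then $b'_j\le b_j$ for all $j\ne i$. By Lemma 3.3, the level of each block rises by at most a factor $\theta$. So $u'_j\le\theta u_j$ for all $j\ne i$. ∎

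### 3.2 Proof of Theorem 2.2

Let $\theta=1+\epsilon$, let $K\ge2$, and put $h=\lceil\log_\theta K\rceil$. Take $K$ blocks, and divide each into $K$ *cells* of $h$ agents. Set $C=\psi(\theta^{2h})$, so that $0<C\le2h\theta^{2h}$.

**Lemma 3.5** *This block market has distance at least $K/6$.*

**Proof:** By Lemma 3.1, the vector that equals $\theta^{2h}$ on one block and zero elsewhere is feasible. Therefore
$$v(A_k)\ge Kh\theta^{2h}\quad\text{for all }k.$$
If $R$ consists of one cell from each block, then (2) and $K\le\theta^h$ give
$$v(R)\le C+K\phi(h)\le3h\theta^{2h}.$$

Suppose that $g\le v\le\rho g$ for a polymatroid function $g$. Start with $R_0=\emptyset$, and obtain $R_k$ from $R_{k-1}$ by adding the cell of $A_k$ that increases $g$ the most. By monotonicity and submodularity,
$$g(A_k)\le g(R_{k-1})+K\big(g(R_k)-g(R_{k-1})\big).$$
Averaging over $k$ gives $\frac1K\sum_kg(A_k)\le2g(R_K)$. Hence $Kh\theta^{2h}\le6\rho h\theta^{2h}$. ∎

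Now let $x=\epsilon n\ge2$ and $K=\lfloor\sqrt{x/\log_2x}\rfloor$. If $K<2$, the claimed bound is less than 1, and the market $[0,1]^n$ suffices. Otherwise, since $\log_2(1+\epsilon)\ge\epsilon$ for $\epsilon\le1$,
$$h\le1+\frac{\log_2K}{\epsilon}\le\frac{2\log_2K}{\epsilon}\le\frac{\log_2x}{\epsilon}.$$
The market above thus has $K^2h\le n$ agents. Add further agents, each subject only to $u_i\le1$, until there are $n$. This preserves the UUA form and $\theta$-monotonicity, and does not decrease the distance. The theorem follows from Lemmas 3.4 and 3.5, since $K\ge\frac12\sqrt{x/\log_2x}$. ∎

## 4 Marginal Values in Nearly Monotone UUA Markets

In this section we prove Theorem 2.3. Fix a UUA market, a nonempty set $S$ and an agent $j\notin S$. For $y\in\mathcal P_S$, the largest utility that $j$ can receive in addition to $y$ is
$$e(y)=\min_{Z\subseteq S}\big(v(Z+j)-y(Z)\big).$$
This is a continuous function of $y$. The idea is that $j$ receives $e(y)$ when her money is negligible. Near monotonicity therefore forces $e$ to be nearly constant on the maximal points of $\mathcal P_S$.

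**Lemma 4.1** *Every maximal point $y$ of $\mathcal P_S$ is a limit of equilibria of $\mathcal P_S$.*

**Proof:** Call $Z\subseteq S$ tight if $y(Z)=v(Z)$, and let $c$ be the sum of the indicator vectors of the tight sets. Then $y$ maximizes $c$ over $\mathcal P_S$. By maximality every agent of $S$ lies in a tight set, so $c>0$ on $S$.

Let $A$ be the support of $y$. By (1), $y$ is the equilibrium of $\mathcal P_A$ for the moneys $c_iy_i$. Now consider the equilibria of $\mathcal P_S$ for the moneys $c_i(y_i+\delta)$, as $\delta\to0$. By Lemma 2.6, every limit point agrees with $y$ on $A$. It therefore dominates $y$, and so equals $y$. ∎

**Lemma 4.2** *Let $y,y'$ be maximal points of $\mathcal P_S$. If the market is $\theta$-monotone, then $e(y)\le\theta^{|S|-1}e(y')$. If it is strongly $\theta$-monotone, then $e(y)\le\theta\,e(y')$.*

**Proof:** In $\mathcal P_{S+j}$, give the agents of $S$ moneys $m>0$, and give $j$ money $\delta$. The equilibrium $u$ is maximal, so $u_j=e(u|_S)$. By Lemma 2.6, this tends to $E(m)=e(u^S(m))$ as $\delta\to0$.

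The submarket $\mathcal P_{S+j}$ inherits the monotonicity assumption. So raising one coordinate of $m$ multiplies $E(m)$ by at most $\theta$. In the strong case, the same is true for raising any set of coordinates.

Take any two positive vectors $m,m'$. Since $E$ is invariant under scaling, we may assume that $m\ge m'$, with equality in some coordinate. Hence $E(m)\le\theta^{|S|-1}E(m')$, and in the strong case $E(m)\le\theta E(m')$. Lemma 4.1 and the continuity of $e$ finish the proof. ∎

**Proof of Theorem 2.3(a):** The case $S=\emptyset$ is trivial. Otherwise, choose $z\in\mathcal P_{S+j}$ with $z(S+j)=v(S+j)$. Let $y$ be a maximal point of $\mathcal P_S$ that dominates $z|_S$. For every $Z\subseteq S$,
$$v(Z+j)-y(Z)\ \ge\ z_j+z(Z)-y(Z)\ \ge\ z_j+z(S)-y(S)\ \ge\ v(j\mid S).$$
Thus $e(y)\ge v(j\mid S)$.

Next choose $z'\in\mathcal P_T$ with $z'(T)=v(T)$, and let $y'$ be a maximal point of $\mathcal P_S$ that dominates $z'$. Then $e(y')\le v(T+j)-y'(T)=v(j\mid T)$. Apply Lemma 4.2, and use $|S|\le n-1$. ∎

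**Proof of Theorem 2.3(b):** Take the block market with a block $A$ of $n-1$ agents, a block $\{o\}$, and $C=1+\psi(\theta^{n-2})$. It is $\theta$-monotone by Lemma 3.4. We claim that
$$v(B+o)=C+1+\phi(|B|)\qquad\text{for all }B\subseteq A.$$
The upper bound is (2). For $B=\emptyset$, it is attained by giving $o$ utility $C+1$. For $|B|=c\ge1$, give each member of $B$ utility $\theta^{c-1}$, and give $o$ utility $1+C-\psi(\theta^{c-1})$. This is feasible by Lemma 3.1. It attains the bound because $c\theta^{c-1}-\psi(\theta^{c-1})=\phi(c)$.

For $j\in A$ we obtain $v(j\mid\{o\})=1$ and $v(j\mid[n]\setminus\{j\})=\theta^{n-2}$. ∎

For the last part we correct $v$ by a function of the cardinality. This is a multiplicative version of the correction in [CDK20].

**Proof of Theorem 2.3(c):** Put $\kappa=(\theta^{n-2}-1)/2$. We have $\epsilon n\le1/2$, and $\exp(x)-1\le4x/3$ on $[0,1/2]$. Hence $\kappa n\le\frac23\epsilon n^2<1$. Define $f(S)=(1-\kappa|S|)v(S)$.

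Fix $S$ and distinct $i,j\notin S$, and let $D=v(S+i+j)-v(S+i)-v(S+j)+v(S)$. By (a), $D\le2\kappa\min(v(i\mid S),v(j\mid S))$. The corresponding second difference of $f$ is
$$\big(1-\kappa(|S|+2)\big)D-\kappa\big(v(i\mid S)+v(j\mid S)\big)\le0.$$
So $f$ is submodular and nonnegative, with $f(\emptyset)=0$. It follows that $g(S)=\min_{T\supseteq S}f(T)$ is a polymatroid function. Since $v$ is nondecreasing, $(1-\kappa n)v\le g\le v$. Finally, $(1-\frac23x)^{-1}\le1+2x$ for $0\le x\le1$. ∎

## 5 A Fisher market with nearly linear distance

Fix integers $L\ge2$ and $1\le b\le k$, and a rational $\zeta>1$ with $\zeta^2\le1+\epsilon$. The goods are the pairs $(l,s)$ with $l\in[L]$ and $s\in[b+k]$, so $q=L(b+k)$. The agents are the strings $x\in[b+k]^L$.

Agent $x$ will behave almost like a Cobb-Douglas buyer of the goods $(l,x_l)$. Finitely many recipes can imitate such a buyer only over a bounded range of price ratios. We keep the relevant ratios bounded by letting her substitute any good for any other, at a large loss.

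Formally, $x$ has $L$ *slots*. For a good $a$, let $\kappa_{x,l}(a)=1$ if $a=(l,x_l)$, and $\kappa_{x,l}(a)=q$ otherwise. Define the finite set
$$\mathcal T=\Big\{t\in\mathbf Z^L:\ \sum_lt_l=0,\ \ \zeta^{t_l-t_{l'}}\le\zeta q\ \text{ for all }l,l'\Big\}.$$
A recipe of $x$ is specified by a vector $t\in\mathcal T$ and a good $a_l$ for each slot $l$. It uses $\zeta^{t_l}\kappa_{x,l}(a_l)$ units of $a_l$ to fill slot $l$.

### 5.1 Strong Monotonicity

All equilibrium prices are positive, since for each good there is a recipe that uses only that good. Given prices $p>0$, let $\sigma_{x,l}=\min_a\kappa_{x,l}(a)p_a$. A good attaining this minimum is *best* for the slot $(x,l)$. A cheapest recipe fills every slot with a best good.

**Lemma 5.1** *At prices $p>0$, each slot accounts for a fraction between $1/(\zeta L)$ and $\zeta/L$ of the price of any cheapest recipe.*

**Proof:** Fix $x$ and write $\sigma_l=\sigma_{x,l}$. Consider $\sum_l\zeta^{t_l}\sigma_l$ over all integer vectors $t$ with sum zero. It tends to infinity with $\|t\|$, so it attains a minimum. Comparing a minimizer with the vector obtained by lowering $t_l$ and raising $t_{l'}$ by one gives
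$$\zeta^{t_l}\sigma_l\le\zeta\cdot\zeta^{t_{l'}}\sigma_{l'}.\tag{3}$$
Every $\sigma_l$ lies between $\min_ap_a$ and $q\min_ap_a$, so (3) implies $t\in\mathcal T$. The minimizers over $\mathcal T$ are therefore the unrestricted minimizers. They all satisfy (3), and the lemma follows. ∎

The next proof is an approximate form of the usual comparison of equilibria under gross substitutability.

**Lemma 5.2** *The market is strongly $\zeta^2$-monotone.*

**Proof:** Let $p,p'$ be equilibrium prices for moneys $m\le m'$. Let $\lambda=\max_ap_a/p'_a$, and let $A$ be the set of goods attaining this maximum. Let $\Sigma$ be the set of slots $(x,l)$ for which some good of $A$ is best at $p$. At $p$, all goods are sold out, and goods of $A$ are bought only for slots in $\Sigma$. By Lemma 5.1,
$$p(A)\le\frac\zeta L\sum_{(x,l)\in\Sigma}m_x.$$

Let $a\in A$ be best for $(x,l)$ at $p$, and let $a'\notin A$. Then
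$$\kappa_{x,l}(a)p'_a=\kappa_{x,l}(a)p_a/\lambda\le\kappa_{x,l}(a')p_{a'}/\lambda<\kappa_{x,l}(a')p'_{a'}.$$
So at $p'$, the slots in $\Sigma$ are filled only with goods of $A$. By Lemma 5.1 again,
$$p'(A)\ge\frac1{\zeta L}\sum_{(x,l)\in\Sigma}m'_x.$$
Thus $\lambda=p(A)/p'(A)\le\zeta^2$, that is, $p\le\zeta^2p'$. If $m'_j=m_j$, then
$$u_j(m')=\frac{m_j}{c_j(p')}\le\frac{\zeta^2m_j}{c_j(p)}=\zeta^2u_j(m).\qquad∎$$

### 5.2 The Distance

We bound the valuation from above by exhibiting prices.

**Lemma 5.3** *Let $\pi\ge0$ be a vector on the goods such that $L\big(\prod_l\pi_{(l,x_l)}\big)^{1/L}\ge1$ for all $x\in S$. Then $v(S)\le2\sum_a\pi_a$.*

**Proof:** Let $\Pi=\sum_a\pi_a$ and $p_a=\pi_a+\Pi/q$. Then $\kappa_{x,l}(a)p_a\ge\pi_{(l,x_l)}$ for every good $a$. So a recipe of $x\in S$ costs at least $\sum_l\zeta^{t_l}\pi_{(l,x_l)}$. This is at least 1 by the AM-GM inequality, because $\sum_lt_l=0$. The entire supply is worth $2\Pi$. ∎

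Call the symbols $1,\dots,b$ *common*, and the other $k$ symbols *rare*. Fix an integer $r$ with $1\le r<L$. We use three kinds of sets of agents:

- the *diagonal* $D=\{(s,\dots,s):s\text{ rare}\}$;
- for each rare $s$, the *box* $Y_s=([b]\cup\{s\})^L$;
- the *core* $Z$, consisting of the strings with at most $r$ rare coordinates.

The boxes cover the diagonal, and almost all of each box will lie in the core.

**Lemma 5.4** $v(D)\ge k$, $\ v(Y_s)\le2(b+1)$, *and* $\ v(Z)\le4b(k/b)^{r/L}$.

**Proof:** Each $x\in D$ can use the recipe with $t=0$ and $a_l=(l,x_l)$. These recipes use disjoint sets of goods, so $v(D)\ge k$.

For $Y_s$, apply Lemma 5.3 with $\pi=1/L$ on the $L(b+1)$ goods whose symbol is in $[b]\cup\{s\}$, and $\pi=0$ elsewhere.

For $Z$, let $\beta=b(k/b)^{r/L}$. Put $\pi=\beta/(Lb)$ on goods with a common symbol, and $\pi=\beta/(Lk)$ on goods with a rare symbol. The total is $2\beta$. If $x$ has $r'\le r$ rare coordinates, then $L(\prod_l\pi_{(l,x_l)})^{1/L}=(k/b)^{(r-r')/L}\ge1$. Apply Lemma 5.3. ∎

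**Lemma 5.5** *The distance $\rho$ of the market satisfies*
$$k\le\rho\left(4b\,(k/b)^{r/L}+2k\binom L{r+1}(b+1)^{-r}\right).\tag{4}$$

**Proof:** Let $g\le v\le\rho g$ for a polymatroid function $g$. Let $\Gamma$ be the group that permutes the symbols independently in each coordinate. It preserves $v$. After replacing $g$ by its average over $\Gamma$, we may assume that it preserves $g$ as well.

Let $\tau=|Y_s\setminus Z|/|Y_s|$, which does not depend on $s$. A string of $Y_s\setminus Z$ has at least $r+1$ coordinates equal to $s$. By the union bound,
$$\tau\le\binom L{r+1}(b+1)^{-(r+1)}.$$

The greedy algorithm gives a vector $y\ge0$ with $y(Y_s)=g(Y_s)$ and $y(S)\le g(S)$ for all $S$. Let $\gamma$ be a uniformly random element of the subgroup of $\Gamma$ that maps $Y_s$ to itself. This subgroup is transitive on $Y_s$, so each agent of $Y_s$ lies in $\gamma(Y_s\cap Z)$ with probability $1-\tau$. Hence
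$$g(Y_s\cap Z)=\mathbf E\,g(\gamma(Y_s\cap Z))\ge\mathbf E\,y(\gamma(Y_s\cap Z))=(1-\tau)g(Y_s).$$
By submodularity, $g(Z\cup Y_s)-g(Z)\le g(Y_s)-g(Y_s\cap Z)\le\tau g(Y_s)$. Since the boxes cover $D$,
$$g(D)\le g\Big(Z\cup\bigcup_sY_s\Big)\le g(Z)+\tau\sum_sg(Y_s).$$
Now use $v(D)\le\rho g(D)$, $g\le v$ and Lemma 5.4. ∎

**Proof of Theorem 2.4:** Strong monotonicity is Lemma 5.2. It remains to choose the parameters, which will not depend on $\epsilon$.

For (a), let $r\ge5$, $k=2^r$, $b=6r$ and $L=r^2$. Then $b\le k$ and $(k/b)^{r/L}\le2$. Also $\binom L{r+1}\le(eL/(r+1))^{r+1}\le(3r)^{r+1}$. The expression in parentheses in (4) is therefore at most
$$8b+2\cdot2^r(3r)^{r+1}(6r)^{-r}=54r.$$
Since $2^r\le q\le2r^22^r$, we get
$$\rho\ge\frac{2^r}{54r}\ge\frac q{108r^3}\ge\frac q{120\log_2^3q}.$$
The number of agents is $(b+k)^L\le q^{r^2}\le2^{\log_2^3q}$.

For (b), let $L=2$, $r=1$ and $k=b^3$. The expression in parentheses is $4b^2+2b^3/(b+1)\le6b^2$, so $\rho\ge b/6$. There are $n=(b+b^3)^2\le4b^6$ agents, and $6\cdot4^{1/6}<8$. ∎

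**Proof of Corollary 2.5:** Keep the goods and agents, and give $x$ the utility $(\prod_lw_{(l,x_l)})^{1/L}$ for a bundle $w$. At any positive prices she spends $m_x/L$ on each of her $L$ goods. The equilibrium prices are thus nondecreasing in $m$, and the market is competition monotone.

By the AM-GM inequality, a unit of utility costs her at least $L(\prod_l\pi_{(l,x_l)})^{1/L}$ at prices $\pi$. So Lemma 5.3 holds for this market. Its valuation is invariant under $\Gamma$ and has $v(D)\ge k$. The proofs of Lemmas 5.4 and 5.5 use nothing else about the market. ∎

## 6 Valuations of Exactly Monotone EG Markets

In this section we prove Proposition 2.1. We show that monotonicity restricts the directions of the edges of $\mathcal P$, and then pass to the support function. The connection between such edge directions and submodular support functions is due to [KT03, FMTK04]. The implication from a submodular support function to monotonicity appears in [JLZ26a].

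**Lemma 6.1** *Let $\mathcal P$ be competition monotone. Let $F$ be an edge of $\mathcal P$ that is the set of maximizers of some $c>0$. Then a direction vector $z$ of $F$ has at most one positive coordinate.*

**Proof:** Suppose that $z_i,z_j>0$ with $i\ne j$. Let $u$ be the midpoint of $F$ and let $A$ be its support, which contains the support of $z$. For small $t>0$, the point $u'=u+tz$ lies in $F$ and has support $A$. Put $m_k=c_ku_k$ for $k\in A$.

Define $c'_k=m_k/u'_k$ for $k\in A\setminus\{i\}$ and $c'_k=c_k$ for $k\notin A$. Choose $c'_i$ so that $c'\cdot z=0$. Since $c\cdot z=0$, we have $c'\to c$ as $t\to0$. So for small $t$, the vector $c'$ is positive and its set of maximizers is again $F$. By (1), $u$ and $u'$ are the equilibria of $\mathcal P_A$ for $m$ and for $m'_k=c'_ku'_k$. These moneys agree except possibly at $i$.

The function $t\mapsto\sum_{k\in A}m_kz_k/(u_k+tz_k)$ vanishes at 0 and is strictly decreasing. On the other hand, $\sum_{k\in A}m'_kz_k/u'_k=c'\cdot z=0$. Subtracting gives $(m'_i-m_i)z_i/u'_i>0$, so $m'_i>m_i$. But $u'_j>u_j$, which is impossible by Lemma 2.6. ∎

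**Proof of Proposition 2.1:** Let $H(c)=\max_{u\in\mathcal P}c\cdot u$, and fix $i\ne j$. Call $c>0$ *generic* if $c$ and $c+\chi_i$ have unique maximizers, and no vector on the segment between them is maximized on a face of dimension two or more. The vectors maximized on such a face lie in a subspace of codimension at least two. So the non-generic vectors lie in finitely many affine hyperplanes.

Let $c$ be generic. As $s$ goes from 0 to 1, the maximizer of $c+s\chi_i$ moves along edges of $\mathcal P$, and $u_i$ strictly increases along each of them. By Lemma 6.1, $u_j$ does not increase. A unique maximizer is the gradient of $H$, so $\partial_jH(c+\chi_i)\le\partial_jH(c)$.

The continuous piecewise linear function $H(c+\chi_i)-H(c)$ is therefore nonincreasing in $c_j$ throughout $\mathbf R^n_+$. Since $v(S)=H(\chi_S)$, we get $v(i\mid S+j)\le v(i\mid S)$ whenever $i,j\notin S$. ∎

## 7 Discussion

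For UUA markets, the characterization of [CDV06] tolerates an error $\epsilon=o(1/n^2)$ in monotonicity, and fails by an unbounded factor for $\epsilon=\omega(1/n)$. For general EG markets, exact monotonicity implies submodularity, but no positive error is tolerated. The following questions are not settled by our results.

1. What is the largest distance of a $(1+\epsilon)$-monotone UUA market when $\epsilon$ tends to zero with $n$? We have shown that Theorem 2.2 is nearly optimal only for constant $\epsilon$. We do not know whether $\epsilon=o(1/n)$ forces the distance to tend to 1, although it forces the factor in Theorem 2.3(a) to do so.

2. Can a *strongly* $(1+\epsilon)$-monotone UUA market have unbounded distance for every fixed $\epsilon>0$? The markets of Section 3 are only claimed to be $(1+\epsilon)$-monotone, and those of Section 5 are not given by UUA constraints.

3. How large can the distance of an EG market on $n$ agents remain as $\epsilon\to0$? By Theorem 2.4(b) and Section 2.2, the exponent of $n$ lies between $1/6$ and $1/2$.
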